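\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Speciation in score-based diffusion:\\
short proofs for modes, interfaces, and ODE basins}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
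\maketitle

\begin{abstract}
Bozorgnia recently proved that the Gaussian smoothing of $K$ separated clusters has exactly $K$ nondegenerate modes throughout an explicit window of noise levels. We give a shorter proof, which bounds one scalar posterior moment and uses no decomposition of the covariance. It also removes the hypothesis on the diameter of the data, and the resulting window has the best possible order in $K$. We shorten the proofs of two companion theorems as well. For three equally weighted atoms, a probability-flow trajectory converges to an atom as soon as the state and its denoised value both lie in the Voronoi cell of that atom; from this it follows that the basins are optimal-transport cells exactly when the triangle is equilateral. For two convexly separated classes, one inequality at the bisector of the supports gives the limit of the Bayes interface and its rate.
\end{abstract}

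\medskip
\noindent\textbf{Keywords:} score-based diffusion; speciation; modes of Gaussian mixtures; mean shift; probability-flow ODE; power diagrams.

\noindent\textbf{MSC 2020:} 60J60, 62H30, 49Q22.

\section{Introduction}\label{sec:intro}

A score-based diffusion model \cite{Song} turns noise into data. It is steered by the logarithmic gradient of the data law blurred at a decreasing noise level $h$. When the data fall into classes, each trajectory settles on one of them along the way, a phenomenon known as \emph{speciation} \cite{Biroli}.

Bozorgnia \cite{Boz} describes speciation in fixed dimension through the modes of the blurred density, the interface between two classes, and the basins of the deterministic sampler. The first main result of that paper is the $K$-mode theorem \cite[Theorem~4.8]{Boz}. The other two items on its list centre on an interface theorem and a three-atom theorem \cite[Theorems~5.1 and~3.4]{Boz}. We prove these three theorems in full, assuming no result from \cite{Boz}.

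\emph{Related work.} A Gaussian mixture may have more modes than components \cite{CW,EFR}, so a mode count must exclude modes far from the clusters. For one-point classes, Nguyen \cite{Nguyen} obtains one mode per component from a system of matrix inequalities and pairwise separation conditions. That proof bounds the covariance by a second moment about a fixed point and shows that the mean-shift map \cite{Cheng} is a contraction. We use both ideas. For the deterministic sampler, capture by shrunken Voronoi cells or by balls is known at small noise \cite{Baptista,Wan,Pierret}, and Pierret et al.\ \cite{Pierret} give four atoms whose basins are not power cells and whose endpoint map is not monotone. Several elementary computations below come from \cite{Boz}; the remark that closes each of Sections~\ref{sec:ode}--\ref{sec:interfaces} identifies them.

\emph{The denoiser viewpoint.} All three theorems concern the posterior mean $m(y)$. Modes are fixed points of $m$, the deterministic sampler moves from $y$ towards $m(y)$, and the normal to the interface is a difference of two such means. In each proof we choose one estimate that can be used repeatedly, where \cite{Boz} has separate arguments.

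\emph{Main results.} The simplifications are the following.
\begin{enumerate}[label=(\roman*),nosep,leftmargin=2.2em]
\item \emph{Exactly $K$ modes, with no diameter bound.} A triangle inequality controls both $m$ and $\nabla m$ by one scalar. Bounding that scalar at a mode and on a ball gives localization, existence, uniqueness and concavity. Class-conditional means and covariances, the law of total covariance and the boundary computation are no longer needed (Theorem~\ref{thm:modes}, Corollary~\ref{cor:window}).
\item \emph{The interface and its limit.} We estimate the log-odds at the fixed bisector rather than at the moving interface. This removes the separate monotonicity proof for the distance functions and the a priori bound on the interface (Theorem~\ref{thm:interface}).
\item \emph{Three atoms.} One trapping lemma, valid at every noise level and free of numerical estimates, replaces three invariance arguments (Lemma~\ref{lem:trap}, Theorem~\ref{thm:three}).
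\end{enumerate}
We do not revisit the remaining results of \cite{Boz}, such as those on basin masses, clone agreement, layer width and score error.

Section~\ref{sec:setting} introduces the notation. Sections~\ref{sec:ode}, \ref{sec:modes} and~\ref{sec:interfaces} treat basins, modes and interfaces, and can be read independently.

\section{Setting}\label{sec:setting}

\paragraph{Notation.} We write $B(y,r)$ and $\bar B(y,r)$ for open and closed Euclidean balls in $\R^d$. For symmetric matrices, $\|\cdot\|$ is the operator norm and $\preceq$ the semidefinite order.

\subsection{Data and posterior identities}

The data law is $p_0=\sum_{k=1}^Kw_k\nu_k$, where $K\ge2$, the $w_k>0$ sum to $1$, and the $\nu_k$ are probability measures with disjoint compact supports $K_k$. A sample $X_0\sim p_0$ has label $\chi$, defined by $X_0\in K_\chi$. For $h>0$ let $p^h$ be the density of $p_0*N(0,h^2\Id)$. The posterior law of $X_0$ given a noisy observation $y$ is proportional to $e^{-|y-z|^2/(2h^2)}p_0(\mathrm dz)$. Denote its expectation by $\E_y$, its mean by $m(y)$, its covariance by $C(y)$, and the mass it gives to $K_k$ by $q_k(y)$. All of these depend on $h$. Differentiation under the integral gives Tweedie's identities \cite{Efron}:
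\begin{equation}\label{eq:tweedie}
h^2\nabla\log p^h=m-y,\qquad \nabla m=C/h^2,\qquad h^2\nabla^2\log p^h=C/h^2-\Id .
\end{equation}

\subsection{Reverse dynamics and observables}

With $h=h_0e^{-s}$, $s\ge0$, the probability-flow ODE started at noise level $h_0$ is \cite{Song,Karras}
\begin{equation}\label{eq:flow}
\dot y=m(y)-y .
\end{equation}
Since $C$ is bounded, solutions exist for all $s\ge0$ and depend continuously on the starting point.

\begin{definition}
A \emph{mode} is a local maximum of $p^h$. The \emph{basin} $B_k^{\rm ODE}(h_0)$ is the set of starting points of \eqref{eq:flow} for which $\dist(y(s),K_k)\to0$ as $s\to\infty$. For $K=2$, the \emph{interface} is the zero set of $\Lambda:=\log(q_1/q_2)$.
\end{definition}

\emph{Translation to the notation of \cite{Boz}.} That paper uses the process $\mathrm dX_t=-X_t\dd t+\sqrt2\dd B_t$, whose density is $p_t(x)=e^{td}p^h(y)$ with $y=e^tx$ and $h^2=e^{2t}-1$. This dilation carries its modes, balls, basins and interfaces to ours, and $\nabla_x=e^t\nabla_y$. It also introduces $q_k$ as a committor, the probability that the reverse SDE
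$\mathrm dY_\tau=(Y_\tau+2\nabla\log p_{T-\tau}(Y_\tau))\dd\tau+\sqrt2\dd W_\tau$
ends in $K_k$. By the time-reversal theorem \cite{Anderson,HP}, the solution with $Y_0\sim p_T$ has the law of $(X_{T-\tau})_{0\le\tau<T}$, so committor and posterior agree almost everywhere. They agree everywhere because both are continuous, the committor by the strong Feller property of diffusions with Lipschitz drift and nondegenerate additive noise. The proofs below use only the posterior.

\section{ODE basins: three atoms}\label{sec:ode}

In this section $d\ge2$ and $p_0=\frac13(\delta_{x_1}+\delta_{x_2}+\delta_{x_3})$, with non-collinear atoms. Let $\ell_{ij}:=|x_i-x_j|$, and let $V_i$ be the open Voronoi cell of $x_i$. For $\{i,j,k\}=\{1,2,3\}$ put
\begin{gather*}
\zeta_{ij}(y):=\log\frac{q_i}{q_j}=\frac{|y-x_j|^2-|y-x_i|^2}{2h^2},\\
R_{ij}:=\frac{q_i-q_j}{q_k}=e^{\zeta_{ik}}\big(1-e^{-\zeta_{ij}}\big),\qquad
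\theta_{ij}:=\frac{\ell_{ik}^2-\ell_{jk}^2}{\ell_{ij}^2}.
\end{gather*}
The function $\zeta_{ij}$ is affine in $y$ and proportional to $h^{-2}=h_0^{-2}e^{2s}$. Hence, along \eqref{eq:flow},
\begin{equation}\label{eq:odds}
\dot\zeta_{ij}=\zeta_{ij}(y)+\zeta_{ij}(m),\qquad
\zeta_{ij}(m)=\sum_lq_l\,\zeta_{ij}(x_l)=\frac{q_k\ell_{ij}^2}{2h^2}\,(R_{ij}-\theta_{ij}).
\end{equation}
In particular, $y$ and $m(y)$ both lie in $V_i$ if and only if
\begin{equation}\label{eq:trap}
\zeta_{ij}>0,\qquad \zeta_{ik}>0,\qquad R_{ij}>\theta_{ij},\qquad R_{ik}>\theta_{ik}.
\end{equation}

\begin{lemma}[Trapping]\label{lem:trap}
If $y$ and $m(y)$ both lie in $V_i$ at noise level $h$, then $y\in B_i^{\rm ODE}(h)$.
\end{lemma}

\begin{proof}
While \eqref{eq:trap} holds, \eqref{eq:odds} gives $\dot\zeta_{ij}\ge\zeta_{ij}>0$ and $\dot\zeta_{ik}\ge\zeta_{ik}>0$. Then $R_{ij}$ and $R_{ik}$ increase too, each being a product of two positive increasing factors. The right-hand sides in \eqref{eq:trap} are constants, so there is no first time at which \eqref{eq:trap} fails. Thus $\zeta_{ij},\zeta_{ik}\to\infty$, so $m\to x_i$ and $y(s)=e^{-s}y(0)+\int_0^se^{u-s}m\dd u\to x_i$.
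\end{proof}

The lemma decides when the basins solve the transport problem from $p^h$ to $p_0$ with quadratic cost.

\begin{theorem}[{\cite[Theorem 3.4]{Boz}}]\label{thm:three}
Fix $h>0$.
\begin{enumerate}[label=(\alph*),nosep,leftmargin=2em]
\item For an equilateral triangle, $V_k\subset B_k^{\rm ODE}(h)$ for every $k$, and the basins form the optimal-transport partition.
\item For any other triangle, the basins are not an optimal-transport partition, and there is no $\psi\in\R^3$ for which they agree up to null sets with the power cells
\[
L_k=\{y:\ |y-x_k|^2-\psi_k\le|y-x_j|^2-\psi_j\ \text{ for all }j\}.
\]
When $[x_2,x_3]$ is a longest side, $B_1^{\rm ODE}(h)$ contains $V_1$ together with a ball disjoint from $V_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $[x_2,x_3]$ be a longest side. Then $\theta_{12},\theta_{13}\le0$, so \eqref{eq:trap} holds with $i=1$ throughout $V_1$. By Lemma~\ref{lem:trap}, $V_1$ lies in the basin of $x_1$ at every noise level.

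(a) Every side is a longest side, so almost every point flows to its nearest atom. By symmetry each atom receives mass $\frac13$. This assignment minimizes the cost at every point, strictly so almost everywhere, and is therefore the unique optimal transport.

(b) After exchanging $x_2$ and $x_3$ if necessary, $\ell_{13}<\ell_{23}$, that is, $\theta_{12}<0$. Since the atoms are not collinear, $y\mapsto(\zeta_{21},\zeta_{23})$ maps onto $\R^2$. We find $c>0$ and open balls
\begin{equation}\label{eq:balls}
U_1\subset B_1^{\rm ODE}(h)\cap\{\zeta_{21}>c\},\qquad
U_2\subset B_2^{\rm ODE}(h)\cap\{\zeta_{21}<c\}.
\end{equation}

Start from a point with $\zeta_{12}=0<\zeta_{13}$. There $R_{12}=0>\theta_{12}$, so $\dot\zeta_{12}>0$ and the trajectory enters $V_1$. So do all trajectories starting nearby. This gives $c$ and $U_1$, and proves the last assertion.

Next take $\zeta_{21}=c/2$ and let $\zeta_{23}\to\infty$. Then $R_{21}\to\infty$ and $R_{23}\to e^{c/2}>1>\theta_{23}$. So the open condition \eqref{eq:trap} holds with $i=2$ at some point where $\zeta_{21}=c/2$, and Lemma~\ref{lem:trap} gives $U_2$.

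In a power diagram, $2h^2\zeta_{21}\le\psi_1-\psi_2$ on $L_1$ and $2h^2\zeta_{21}\ge\psi_1-\psi_2$ on $L_2$. By \eqref{eq:balls}, either $U_1$ misses $L_1$ or $U_2$ misses $L_2$. Finally, sending $y$ to $x_2$ instead of $x_1$ saves $2h^2\zeta_{21}(y)$, so exchanging the destinations of equal positive masses in $U_1$ and $U_2$ strictly lowers the cost.
\end{proof}

\begin{remark}
Equation \eqref{eq:odds} is a rewriting of equation~(11) of \cite{Boz}. The construction of $U_1$ and the plan of comparing it with distant points of the second basin also come from there, and the final exchange is the usual monotonicity argument of optimal transport. The new ingredient is Lemma~\ref{lem:trap}. It covers the equilateral case, the cell $V_1$ and the distant points alike. For the last of these, \cite{Boz} constructs a region $e^{-\zeta_{23}}<\kappa\min(\zeta_{21},1)$ with a tuned constant $\kappa$ and proves it invariant through estimates on $\tanh$.
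\end{remark}

\section{Speciation: exactly \texorpdfstring{$K$}{K} modes}\label{sec:modes}

The next statement contains \cite[Theorem~4.8]{Boz}, which requires in addition that $D\ge\diam\supp p_0$.

\begin{theorem}[$K$ separated clusters]\label{thm:modes}
Let $K_k\subset\bar B(c_k,r)$ and $w_k\ge w_{\min}>0$ for all $k$, where $r\ge0$. Let the distances $d_{jk}:=|c_j-c_k|$ be at least $\Delta>0$ for $j\ne k$. Fix $h>0$ and any $D\ge\Delta$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item When $\Delta>2r$, every mode satisfies
\[
\min(q_j,q_k)\le\frac{2h^2}{(d_{jk}-2r)^2}\le\frac{2h^2}{(\Delta-2r)^2}\qquad(j\ne k).
\]
\item Let $\varepsilon:=2(K-1)h^2/(\Delta-2r)^2$ and $\delta':=(K-1)w_{\min}^{-1}e^{-\Delta^2/(4h^2)}$ satisfy
\begin{equation}\label{eq:cond}
2r\le h,\qquad 4r+2\varepsilon D\le\Delta/2,\qquad
\delta'<\min\Big(\varepsilon,\frac{h^2}{4D^2}\Big).
\end{equation}
Then $\nabla^2\log p^h$ is negative definite on each of the $K$ disjoint balls $\mathcal B_k:=\bar B(c_k,r+\varepsilon D)$. Each ball contains exactly one mode, which is nondegenerate, and $p^h$ has no other modes.
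\end{enumerate}
\end{theorem}

\begin{proof}
(a) At a mode, $m(y)=y$ and $C\preceq h^2\Id$ by \eqref{eq:tweedie}. Project onto the line through $c_j$ and $c_k$. Let $a$ and $b$ be the distances from the image of $y$ to the images of $K_j$ and $K_k$. Then $a+b\ge d_{jk}-2r$, and the posterior variance along this line gives
\[
h^2\ge q_ja^2+q_kb^2\ge\tfrac12\min(q_j,q_k)\,(d_{jk}-2r)^2 .
\]

(b) By \eqref{eq:cond}, $2r+\varepsilon D\le\Delta/4$. Hence $\Delta>2r$, the balls are disjoint, and $2h^2/\Delta^2\le\varepsilon\le\frac14$, so that $\Delta\ge2h$. Define
\[
\mu_k(y):=\sum_{j\ne k}q_j(y)\,\frac{d_{jk}^2}{\Delta^2}.
\]
Take posterior $L^1$ and $L^2$ norms in the triangle inequality $|X_0-c_k|\le r+d_{\chi k}$. Since $d_{\chi k}\le d_{\chi k}^2/\Delta$, we get, at every $y$,
\begin{equation}\label{eq:key}
|m-c_k|\le r+\Delta\mu_k,\qquad
\|C\|\le\E_y|X_0-c_k|^2\le\big(r+\Delta\sqrt{\mu_k}\big)^2 .
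\end{equation}

\emph{Every mode lies in a ball.} Let $k$ be a most probable class at a mode $y$. By (a), $q_j\le2h^2/(d_{jk}-2r)^2$ for all $j\ne k$. As $u/(u-2r)$ is non-increasing for $u>2r$, this gives $\mu_k\le\varepsilon$. By \eqref{eq:key}, $y=m(y)\in\mathcal B_k$.

\emph{Every ball contains exactly one mode.} Let $y\in\mathcal B_k$ and $j\ne k$. Since $2r+\varepsilon D\le d_{jk}/4$, all of $K_k$ is within $d_{jk}/4$ of $y$, and all of $K_j$ is at least $3d_{jk}/4$ away. Therefore
\[
q_j\le q_j/q_k\le w_{\min}^{-1}\,e^{-d_{jk}^2/(4h^2)} .
\]
As $u^2e^{-u^2/(4h^2)}$ decreases for $u\ge2h$, this gives $\mu_k\le\delta'$. By \eqref{eq:key} and \eqref{eq:cond},
\[
|m-c_k|<r+\varepsilon D,\qquad
\|\nabla m\|=\frac{\|C\|}{h^2}\le\frac{(r+\Delta\sqrt{\delta'})^2}{h^2}<1
\qquad\text{on }\mathcal B_k .
\]
So $m$ is a contraction of $\mathcal B_k$ into itself and has exactly one fixed point there. By \eqref{eq:tweedie}, this is the only critical point of $p^h$ in $\mathcal B_k$, and $\nabla^2\log p^h$ is negative definite on $\mathcal B_k$. The fixed point is thus a nondegenerate mode.
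\end{proof}

Choosing $D=\Delta$ gives a window that contains the one in \cite[Corollary~4.9]{Boz}.

\begin{corollary}\label{cor:window}
For clusters as in Theorem~\ref{thm:modes} with $r\le\Delta/16$, put $M:=16(K-1)/w_{\min}$. The conclusions of Theorem~\ref{thm:modes}(b) hold with $D=\Delta$ for every $h>0$ such that
\[
2r\le h\le h_+:=\frac{\Delta}{\sqrt{\max\big(21(K-1),\,8\log M\big)}} .
\]
\end{corollary}

\begin{proof}
From $\Delta-2r\ge\frac78\Delta$ we get $\varepsilon\le\frac{128}{49\cdot21}<\frac18$, which yields the second condition in \eqref{eq:cond}. For the third, $u:=\Delta^2/(4h^2)\ge2\log M$ gives $Mu<e^{u/2}e^{u/2}$. Hence $\delta'=Me^{-u}/16<1/(16u)=h^2/(4\Delta^2)<\varepsilon$.
\end{proof}

The order $\Delta/\sqrt K$ cannot be improved, as the regular simplex of \cite{CW,EFR} shows. Place equal masses at the points $\Delta e_k/\sqrt2$ of $\R^K$. At their barycentre the posterior is uniform, so $m(y)=y$ and $\|C\|=\Delta^2/(2K)$. For $h>\Delta/\sqrt{2K}$ the barycentre is therefore a mode, at distance at least $\Delta/2$ from every atom.

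\begin{remark}
Testing the covariance at a mode, comparing Gaussian likelihoods on $\mathcal B_k$, and the arithmetic of the corollary follow \cite{Boz}. For the contraction step, compare \cite[Theorem~2.2]{Nguyen}. The saving comes from \eqref{eq:key}, which serves for localization, existence and concavity at once. It also weights each class by its own distance $d_{jk}$, and this is why the diameter drops out.
\end{remark}

\section{Interfaces}\label{sec:interfaces}

Let $K=2$. Assume that some unit vector $v$ and some $g>0$ satisfy $v\cdot(z_1-z_2)\ge g$ on $K_1\times K_2$. In this section $D$ is the maximum of $|z_1-z_2|$ on $K_1\times K_2$, and $L:=\sqrt{D^2-g^2}/g$. The \emph{bisector} is the set of points equidistant from $K_1$ and $K_2$. The graph of $\gamma:v^\perp\to\R$ means $\{z+\gamma(z)v:z\in v^\perp\}$. Put
\[
\kappa(\rho):=\min_{k=1,2}\ \inf_{z\in K_k}\nu_k(B(z,\rho)),\qquad\rho>0 .
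\]
Then $\kappa(\rho)>0$: finitely many balls of radius $\rho/2$ centred in $K_k$ cover $K_k$, each has positive mass, and every $B(z,\rho)$ with $z\in K_k$ contains one of them.

\begin{theorem}[{\cite[Theorem 5.1]{Boz}}]\label{thm:interface}
The following hold, (a)--(c) for every $h>0$.
\begin{enumerate}[label=(\alph*),nosep,leftmargin=2em]
\item Everywhere, $g/h^2\le v\cdot\nabla\Lambda\le|\nabla\Lambda|\le D/h^2$.
\item The interface is the graph of a real-analytic, $L$-Lipschitz function $\gamma_h$, hence a connected real-analytic hypersurface.
\item For $a>0$, each line $z+\R v$, $z\in v^\perp$, meets $\{|\Lambda|<a\}$ in an open interval around $z+\gamma_h(z)v$ whose length lies in $[2ah^2/D,\,2ah^2/g]$.
\item The bisector is the graph of an $L$-Lipschitz function $\gamma_0$, and $\gamma_h\to\gamma_0$ locally uniformly as $h\downarrow0$. If $\kappa(\rho)\ge c\rho^\alpha$ on $(0,1]$ for some $c>0$ and $\alpha\ge0$, the error on bounded sets is $O(h^2\log(1/h))$, and it is $O(h^2)$ when $\alpha=0$.
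\end{enumerate}
\end{theorem}

\begin{proof}
(a)--(c) By \eqref{eq:tweedie} for $\nu_1$ and for $\nu_2$, the vector $h^2\nabla\Lambda$ is an average of differences $z_1-z_2$ with $z_k\in K_k$. This gives (a). Thus $\Lambda$ increases along each line $z+\R v$ with slope in $[g/h^2,D/h^2]$, which gives a unique zero and (c). The function $\Lambda$ is real-analytic, as the logarithm of a quotient of Laplace transforms of compactly supported positive measures. By the implicit function theorem and (a), $\gamma_h$ is real-analytic and $1+|\nabla\gamma_h|^2=|\nabla\Lambda|^2/(v\cdot\nabla\Lambda)^2\le D^2/g^2$.

(d) Fix $z\in v^\perp$. For $y=z+sv$ we have $|y-z_1|^2-|y-z_2|^2=-2s\,v\cdot(z_1-z_2)+O(1)$, uniformly on $K_1\times K_2$. So $y$ is nearer to $K_1$ for large $s$ and nearer to $K_2$ for large $-s$, and the line meets the bisector. Let $y=z+sv$ be any point of intersection, at distance $\delta$ from both supports. Using a ball of radius $\rho$ about a nearest point for the lower bound, we have
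\[
\kappa(\rho)\,e^{-(\delta+\rho)^2/(2h^2)}\le\int e^{-|y-z'|^2/(2h^2)}\,\nu_k(\mathrm dz')\le e^{-\delta^2/(2h^2)}\qquad(k=1,2).
\]
Together with (a), this gives, for all $h,\rho>0$,
\begin{equation}\label{eq:rate}
g\,|\gamma_h(z)-s|\le h^2|\Lambda(y)|\le\rho\delta+\frac{\rho^2}2+h^2\Big(\Big|\log\frac{w_1}{w_2}\Big|+\log\frac1{\kappa(\rho)}\Big).
\end{equation}
Letting $h\downarrow0$ and then $\rho\downarrow0$ shows that $s=\lim_{h\downarrow0}\gamma_h(z)=:\gamma_0(z)$. So the intersection point is unique, and $\gamma_0$ is $L$-Lipschitz by (b). In particular $\delta$ stays bounded when $z$ does, and \eqref{eq:rate} makes the convergence locally uniform. The choice $\rho=h^2$ gives both rates.
\end{proof}

\begin{remark}
Parts (a)--(c) are proved as in \cite{Boz}, where the standard Laplace bound is also used. Only the proof of (d) differs: the graph property of the bisector, the convergence and the rates are all read off from \eqref{eq:rate}.
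\end{remark}

\section{Conclusion}

The $K$-mode theorem reduces to two bounds on the moment $\mu_k$, and it holds whatever the diameter of the data. The interface limit reduces to \eqref{eq:rate}, and the three-atom theorem to the persistence of \eqref{eq:trap}. That persistence argument uses the fact that each pair of atoms has a single competitor. We do not know whether Lemma~\ref{lem:trap} extends to four or more equally weighted atoms.

\end{document}
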